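\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Soft power diagrams with nearly fewest outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clustering is a balanced least-squares assignment for given sites precisely when a power diagram with these sites separates its clusters. For noisy data, one would like to find the diagram with the fewest outliers. This amounts to deleting as little as possible from a system of difference constraints so that it becomes feasible. For $k$ clusters, a simple method achieves the ratio $k$.

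We approximate the minimum within a factor $(\log k)^{O(1)}$, in time quasi-polynomial in $k$ and polynomial in the rest of the input. In polynomial time we obtain the factor $2^{O(\sqrt{\log k\log\log k})}$. The algorithms are randomized. Neither factor depends on the number of points, on the dimension, or on the size of the numbers.

The same guarantees hold for hitting all negative cycles of a digraph, for length-bounded cuts, and for the deadline version of the discrete time-cost tradeoff problem. The main tool is a recursive rounding of Sherali--Adams solutions that loses only a factor $1+o(1)$ per level.
\end{abstract}

\section{Introduction}
Suppose that a point set $X\subset\R^d$ comes with a partition into clusters $C_1,\dots,C_k$ and with a site $s_i$ for each cluster. If the partition minimizes the total squared distance to the sites among all partitions with the same cluster sizes, then each cluster lies in its own cell of a power diagram. Real data rarely satisfy this exactly. It is then natural to ask how many points are to blame, and which ones.

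Borgwardt \cite{Bor} introduced {\bf soft power diagrams} to address these two questions. His linear programs produce diagrams with a prescribed bound on the number of outliers, and lead to a {\bf least-squares threshold} that measures how far a clustering is from being separable. They come with no comparison to the smallest possible number of outliers. This paper gives algorithms that do.

\subsection{Motivation and state of the art}
Think of the sites as facilities and of the clustering as a supply plan that has grown over many years. A planner wants to review as few customers as possible, so that the plan for all the others is optimal for its loads. By a theorem of Aurenhammer, Hoffmann and Aronov \cite{AHA}, the remaining plan is optimal if and only if there are numbers $\gamma_1,\dots,\gamma_k$ with
\[
(s_j-s_i)^Tx\le\gamma_j-\gamma_i\qquad\text{for all remaining }x\in C_i\text{ and all }j\ne i .
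\]
These are {\bf difference constraints}. They are feasible if and only if an associated digraph on $k$ vertices has no negative cycle. Repeatedly removing all points on a simple negative cycle gives a $k$-approximation. The threshold of \cite{Bor} can also exceed the minimum by a factor $k$, as we show in Section~5.1.

Every system of difference constraints arises in this way, so we face a basic problem of infeasibility analysis. B\'erczi, G\"oke, Mendoza-Cadena and Mnich \cite{BGMM} show that it is W[1]-hard in the number of deleted constraints. We know of no earlier approximation ratio $O(k^{1-c})$ with a constant $c>0$. Three special cases have been studied at length.

The first is the feedback arc set problem, in which all arcs have weight $-1$. On $n$ vertices it has an $O(\log n\log\log n)$-approximation \cite{ENSS}. A constant ratio is impossible under the Unique Games Conjecture \cite{GHMRC}, and a recent preprint derives this from $\mathrm P\neq\mathrm{NP}$ \cite{OAI}.

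The second is the length-bounded cut problem, in which all short $s$--$t$ paths have to be destroyed. For unit lengths and costs, Baier et al.\ \cite{Baier} obtain the ratios $O(n^{2/3})$ for edge cuts and $O(\sqrt n)$ for vertex cuts, and show that the natural linear program has matching gaps. Chlamt\'a\v{c} and Kolman \cite{CK} improve the constant factors for vertex cuts. Lee \cite{Lee} excludes constant ratios under the Unique Games Conjecture.

The third is the deadline version of the discrete time-cost tradeoff problem in project scheduling. The known ratios are linear in the largest duration \cite{Sku} or in the length of the longest chain of jobs \cite{DHV}. Again, constant ratios are excluded under the Unique Games Conjecture \cite{Sve}.

For the last two problems, this leaves open whether the truth is polynomial or, as for feedback arc sets, polylogarithmic.

\subsection{Results and outline}
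We treat the following problem. There are variables $\gamma_1,\dots,\gamma_k$ and finitely many {\bf groups}. A group consists of constraints $\gamma_j-\gamma_i\ge a$, with rational numbers $a$ and a common index $i$. It has a positive rational or infinite cost. The cost of $\gamma\in\R^k$ is the total cost of the groups in which it violates a constraint. {\bf Difference constraint deletion} asks for a vector of minimum cost.

\begin{theorem}\label{thm:main}
Difference constraint deletion with $k$ variables and input length $I$ has randomized approximation algorithms with
\begin{enumerate}
\item[(a)] ratio $(\log k)^{O(1)}$ and expected running time $k^{O(\log k/\log\log k)}\,I^{O(1)}$;
\item[(b)] ratio $2^{O(\sqrt{\log k\log\log k})}$ and expected running time $I^{O(1)}$.
\end{enumerate}
Each attains its ratio with probability at least $1/2$.
\end{theorem}

For power diagrams, $k$ is the number of clusters. The theorem covers both ways of counting margin errors in \cite{Bor} (Corollary~\ref{cor:pd}). It also applies to length-bounded cuts and time-cost tradeoffs with arbitrary lengths and costs (Corollary~\ref{cor:other}). We do not obtain the ratio of (a) in polynomial time, and the exponent of the logarithm is large.

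Section~2 reduces the problem to hitting negative cycles in a digraph of size $k^{O(1)}$. Section~3 contains the main argument. The mean of a distribution over solutions tends to violate many constraints by a small amount. We turn it into a function that violates few constraints, at the price of a larger slope. To do so, we write the mean as a minimum of maxima of simpler functions, each of which only has to interpolate between two vertices, and round these recursively. Section~4 removes the loss in slope and the dependence on the size of the weights. Section~5 gives the applications.

Several ingredients are borrowed. The relaxation is that of Sherali and Adams \cite{SA}. The min-max formula is the one behind the lattice version of the Stone--Weierstrass theorem \cite{Stone}. The random shifts in Lemma~\ref{lem:min} are those of Miller, Peng and Xu \cite{MPX}. Section~4 uses weight scaling as in shortest path algorithms \cite{Gol,BNW}, region growing \cite{GVY,ENSS}, and the round-or-cut method \cite{CFLP}.

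\section{Power diagrams and negative cycles}
We write $t_+:=\max(t,0)$ and $[t]_a^b:=\min(\max(t,a),b)$. Logarithms are binary. For a nonnegative vector $z$, we denote the sum of its entries by $|z|$.

\subsection{Margin errors}
Let the sites $s_1,\dots,s_k\in\R^d$ be distinct. A vector $\gamma\in\R^k$ defines the {\bf power diagram} with cells
\[
P_i:=\{x\in\R^d:(s_j-s_i)^Tx\le\gamma_j-\gamma_i\text{ for all }j\neq i\}.
\]
This is the parametrization of \cite{Bor}, except that we allow empty and lower-dimensional cells.

\begin{definition}[Margin errors]
Let $\epsilon\in\R$ be a margin. A pair $(x,j)$ with $x\in C_i$ and $j\ne i$ is a {\bf multiclass margin error} if
\[
(s_j-s_i)^Tx+\epsilon\|s_j-s_i\|>\gamma_j-\gamma_i .
\]
A point that occurs in such a pair is a {\bf margin error point}.
\end{definition}

Minimizing either count is an instance of difference constraint deletion, with one group of unit cost per pair or per point.

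Put $\varphi:=-\gamma$. The constraint $\gamma_j-\gamma_i\ge a$ becomes $\varphi_j\le\varphi_i+w_e$ for an arc $e=(i,j)$ of weight $w_e=-a$. A set of such constraints is feasible if and only if its arcs form no negative cycle, and shortest path distances then give a solution.

\begin{definition}[Unit instance]
A {\bf unit instance} of order $\nu\ge2$ is a digraph with $\nu$ vertices and integer arc weights, in which at most $\nu$ arcs are called {\bf soft}. The other arcs are {\bf fixed} and form no negative cycle. A solution is a set of soft arcs that meets every negative cycle. The goal is a smallest solution.
\end{definition}

\subsection{Reducing the number of points}
\begin{lemma}\label{lem:sparse}
Difference constraint deletion with $k$ variables has a randomized polynomial-time reduction to polynomially many unit instances of order $k^{O(1)}$. With probability at least $1/2$, any $A$-approximate solutions of these yield an $O(A)$-approximate solution.
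\end{lemma}

\begin{proof}
The cases $\OPT\in\{0,\infty\}$ are feasibility tests. Otherwise we try all relevant powers of two and keep the best result. So assume that $\OPT\le t<2\,\OPT$.

For an ordered pair $(i,j)$, let $a_{ij}$ be the largest $a$, if there is one, for which the groups that contain a constraint $\gamma_j-\gamma_i\ge a'$ with $a'\geq a$ have total cost more than $t$. Every vector of cost at most $t$ satisfies $\gamma_j-\gamma_i\ge a_{ij}$. Impose this as a fixed constraint, remove the constraints for $(i,j)$ with $a'\le a_{ij}$, and drop empty groups. This does not change the cost of any vector that satisfies the fixed constraints. The remaining groups have total cost $C\le k^2t$.

Draw $M$ groups independently, with probabilities proportional to their costs. The set of groups violated by $\gamma$ is determined by the position of each difference $\gamma_j-\gamma_i$ among the right-hand sides. On any $m$ groups, at most $(m+1)^{k^2}$ such sets occur. They therefore form a family of VC dimension $O(k^2\log k)$. By the uniform convergence theorem \cite{VC}, some $M=k^{O(1)}$ has the following property with probability at least $1/2$. For every $\gamma$ that satisfies the fixed constraints, $C/M$ times the number of violated sampled groups is within $C/k^2\le t$ of the cost of $\gamma$.

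For each sampled group, with common index $i$, create a new vertex and a soft arc of weight $0$ from $i$ to it. Let the arcs of the group start at the new vertex, and make them fixed. Together with the fixed constraints, this is a unit instance of order $k+M$. Its optimum is at most $2tM/C$. An $A$-approximate solution gives a vector $\gamma$ that violates at most $2AtM/C$ sampled groups, and thus has cost at most $(2A+1)t$.
\end{proof}

\subsection{Local distributions}
\begin{definition}[Local vector]
An {\bf $r$-local vector} $\psi$ on a set $V$ consists of a joint distribution of integers $(\psi_v)_{v\in U}$ for every $U\subset V$ with $|U|\le r$, such that these distributions have consistent marginals. Given arcs on $V$ with weights $w$ and numbers $z\ge0$, we say that $\psi$ {\bf fits} $(w,z)$ if
\[
\Pr[\psi_v>\psi_u+w_e]\le z_e\qquad\text{for every arc }e=(u,v).
\]
\end{definition}

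For values in $\{0,\dots,H\}$, this is a linear system in $(|V|(H+1))^{O(r)}$ probabilities. Every argument about at most $r$ coordinates is valid for an $r$-local vector. In particular, if $r\ge3$ and $\psi$ fits $(w,z)$, then induction along a path $P$ from $u$ to $v$ gives
\begin{equation}\label{eq:path}
\Pr[\psi_v>\psi_u+w(P)]\le z(P).
\end{equation}
Conditioning on an event that is determined by two coordinates leaves an $(r-2)$-local vector. Its coordinates may be replaced by functions of themselves and of these two coordinates.

\section{Rounding local distributions}
In this section we fix a digraph with vertex set $V$ and lengths $\ell_e\ge0$, and an integer $N\ge\max(|V|,2)$. We set
\[
\Lambda:=100\lceil\log N\rceil,\qquad \delta:=1/\Lambda .
\]
The {\bf excess} of a function $\Psi:V\to\R$ on an arc $e=(u,v)$ at {\bf slope} $\kappa\ge0$ is
\[
\xi_e^\kappa(\Psi):=(\Psi(v)-\Psi(u)-\kappa\ell_e)_+ .
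\]
We will construct random functions and keep track of two quantities, the mean of the excess and the probability that it is positive. In the next two lemmas, $\xi$ stands for $\xi_e^\kappa$. Their conclusions hold for all $e$ and $\kappa$.

\subsection{Two ways of combining functions}
A convex combination of functions can have positive excess as soon as one of them has. The first lemma replaces it by a function that follows only one of them at a time.

\begin{lemma}\label{lem:mix}
Let $\Psi_1,\dots,\Psi_m$ be random functions, let $q_i>0$ with $\sum_iq_i\le1$, and let $\eta>0$. Put $M:=\sum_iq_i\E\xi(\Psi_i)$. There is a random function $\Psi$ with $|\Psi-\sum_iq_i\Psi_i|\le m\eta$ and
\[
\E\xi(\Psi)\le M,\qquad \Pr[\xi(\Psi)>0]\le\sum_iq_i\Pr[\xi(\Psi_i)>0]+\frac{mM}{\eta}.
\]
\end{lemma}

\begin{proof}
First consider two functions $\Psi_0,\Psi_1$ with weights $1-q$ and $q$, where $0<q<1$. Let $\Pi:=\eta/\min(q,1-q)$. Draw $U$ uniformly from $[0,\Pi)$, independently of the functions, and put
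\[
A:=U+[0,q\Pi)+\Pi\mathbb Z,\qquad \Phi(a,b):=a+\int_0^{b-a}\mathbf 1_A(t)\,dt .
\]
The map $\Phi$ is nondecreasing in both arguments and satisfies $\Phi(a+t,b+t)=\Phi(a,b)+t$. It differs from $(1-q)a+qb$ by at most $q(1-q)\Pi\le\eta$.

Let $\Psi:=\Phi(\Psi_0,\Psi_1)$ and $\xi_i:=\xi(\Psi_i)$. Then
\[
\xi(\Psi)\le\Phi(\Psi_0(u)+\xi_0,\Psi_1(u)+\xi_1)-\Phi(\Psi_0(u),\Psi_1(u)).
\]
Raise the two arguments in turn. This shows that the right-hand side is the measure of $J_0\setminus A$ plus the measure of $J_1\cap A$, for intervals $J_i$ of length $\xi_i$ that do not depend on $U$. Its mean over $U$ is $(1-q)\xi_0+q\xi_1$. An interval of length $t$ meets $A$ with probability at most $q+t/\Pi\le q(1+t/\eta)$. It meets the complement with probability at most $(1-q)(1+t/\eta)$. This gives both bounds for two functions, with $1$ in place of $m$.

In general, add the zero function with weight $1-\sum_iq_i$ if this is positive; it has no excess. Then merge the functions one at a time, giving a merged function the sum of the weights. There are at most $m$ merges. Each adds at most $\eta$ to the error and does not increase the weighted sum of the means. It adds at most $M/\eta$ to the weighted sum of the probabilities.
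\end{proof}

\begin{lemma}\label{lem:min}
Let $f_c$ be at most $N$ deterministic functions on $V$, let $\eta>0$, and let $\Psi_c$ be random functions with $|\Psi_c-f_c|\le\eta$. There is a random function $\Psi$ with $|\Psi-\min_cf_c|\le\Lambda^3\eta$ and
\[
\E\xi(\Psi)\le(1+3\delta)\max_c\E\xi(\Psi_c),\qquad
\Pr[\xi(\Psi)>0]\le(1+3\delta)\max_c\Pr[\xi(\Psi_c)>0].
\]
The same holds with $\max_cf_c$ in place of $\min_cf_c$.
\end{lemma}

\begin{proof}
Draw new independent integers $G_c\ge0$ with $\Pr[G_c\ge a]=(1-\delta)^a$. Put $t_c:=3\eta\min(G_c,\Lambda^2)$ and $\Psi:=\min_c(\Psi_c-t_c)$. The error is at most $(1+3\Lambda^2)\eta\le\Lambda^3\eta$.

For the arc $e=(u,v)$, let
\[
b_c:=f_c(u)-\min_{c'\ne c}(f_{c'}(u)-t_{c'}),\qquad T:=\{c:t_c>b_c-3\eta\}.
\]
An index $c$ that attains the minimum in $\Psi(u)$ lies in $T$ and satisfies $\xi(\Psi)\le\xi(\Psi_c)$. Hence $\xi(\Psi)\le\sum_{c\in T}\xi(\Psi_c)$. The set $T$ is independent of the functions $\Psi_c$, so it suffices to bound $\E|T|$.

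Since $b_c$ is independent of $G_c$, the geometric distribution gives
\[
\Pr[c\in T]\le\frac{\Pr[t_c>b_c]}{1-\delta}+(1-\delta)^{\Lambda^2}.
\]
The event $t_c>b_c$ says that $c$ is the unique minimizer of $f_c(u)-t_c$. These events are disjoint, and thus $\E|T|\le(1-\delta)^{-1}+Ne^{-\Lambda}\le1+3\delta$. For a maximum, use $\max_c(\Psi_c+t_c)$ and argue at $v$ instead of $u$.
\end{proof}

\subsection{Refinable estimates}
We now isolate the property of the mean of a local vector that makes it possible to round it.

\begin{definition}[Refinable estimate]
An {\bf estimate} is a triple $(h,\sigma,y)$ of a number $\sigma\ge1$, a function $h:V\to[0,\sigma]$ and a vector $y\ge0$ on the arcs, such that
\begin{equation}\label{eq:est}
h(v)-h(u)\le\ell_e+\sigma y_e\qquad\text{for every arc }e=(u,v).
\end{equation}
Let $\theta\ge1$. Every estimate is $0$-refinable with {\bf loss} $\theta$. An estimate is {\bf $j$-refinable} with loss $\theta$ if the following holds for all $c,c'\in V$ and $0<\rho\le h(c')-h(c)$. There are at most $\Lambda$ estimates $(h_i,\sigma_i,y^i)$ that are $(j-1)$-refinable with loss $\theta$, and weights $q_i>0$, such that
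\begin{enumerate}
\item[(R1)] $h_i(c)=0$ for all $i$, and $\sum_iq_ih_i(c')=\rho$;
\item[(R2)] $\sum_iq_i\sigma_i\le2\rho$;
\item[(R3)] $\sum_iq_i\le\theta$, \ $\sum_iq_iy^i\le\theta y$, \ and \ $\sum_iq_i\sigma_iy^i\le\theta\sigma y$.
\end{enumerate}
\end{definition}

Condition (R1) asks for interpolation at two vertices only. Condition (R2) will yield progress when $\rho$ is much smaller than $\sigma$, and (R3) bounds its price.

\begin{proposition}\label{prop:round}
Let $K\ge\Lambda^9$ be an integer, $B:=K\Lambda^{11}$ and $g:=(1+10\delta)\theta$. Let $(h,\sigma,y)$ be $j$-refinable with loss $\theta$. Then there is a random function $\Psi$ with $|\Psi-h|\le\sigma/K$ whose excess $\xi_e$ at slope $g^j$ satisfies, for every arc $e$,
\[
\E\xi_e\le g^j\sigma y_e,\qquad \Pr[\xi_e>0]\le g^j\big(jBy_e+\sigma(2/K)^j\big).
\]
\end{proposition}

\begin{proof}
For $j=0$ take $\Psi=h$, and use \eqref{eq:est} and $\sigma\ge1$. Let $j\ge1$, and put
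\[
\omega:=\sigma/K,\quad \eta:=\omega/\Lambda^8,\quad \kappa:=\theta g^{j-1},\quad
M_e:=\kappa\sigma y_e,\quad p_e:=\kappa\big(jBy_e+\sigma(2/K)^j\big).
\]
We split the range of $h$ into $K$ windows. For $a=0,\dots,K-1$ let $h^a:=[h]_{a\omega}^{(a+1)\omega}$.

\emph{Step 1: interpolation between two vertices.}
Fix $a$ and $c,c'\in V$, and let $\rho:=(h^a(c')-h^a(c))_+\le\omega$. If $\rho=0$, put $f_{cc'}:=0$ and $\Psi_{cc'}:=0$.

Otherwise $\rho\le h(c')-h(c)$. Take a refinement for $(c,c',\rho)$ and put $f_{cc'}:=\sum_iq_ih_i$. Let $\Psi_i$ be the functions that the induction hypothesis provides for its estimates. Apply Lemma~\ref{lem:mix} to the functions $\theta\Psi_i$, with weights $q_i/\theta$ and with $\eta/(2\Lambda)$ in place of $\eta$. Call the result $\Psi_{cc'}$. By (R2),
\[
|\Psi_{cc'}-f_{cc'}|\le\frac\eta2+\frac1K\sum_iq_i\sigma_i\le\frac\eta2+\frac{2\omega}K\le\eta .
\]
By (R3), the mean excess of $\Psi_{cc'}$ on $e$ at slope $\kappa$ is at most $g^{j-1}\sum_iq_i\sigma_iy^i_e\le M_e$. The probability that this excess is positive is at most
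\[
g^{j-1}\sum_i\frac{q_i}{\theta}\Big((j-1)By^i_e+\sigma_i(2/K)^{j-1}\Big)+\frac{2\Lambda^2M_e}{\eta}\;\le\;p_e .
\]
Here we used (R3), the bound $\sum_iq_i\sigma_i\le2\sigma/K$, and $2\Lambda^2\sigma/\eta=2K\Lambda^{10}\le B$.

\emph{Step 2: one window.}
For every $v\in V$ we have
\begin{equation}\label{eq:minmax}
h^a(v)=\min_{c\in V}\,\max_{c'\in V}\,\big(h^a(c)+f_{cc'}(v)\big).
\end{equation}
Indeed, by (R1), the choice $c=v$ gives the value $h^a(v)$ for all $c'$. For any $c$, the choice $c'=v$ gives $h^a(c)+(h^a(v)-h^a(c))_+\ge h^a(v)$.

Apply Lemma~\ref{lem:min} to the maxima in \eqref{eq:minmax}, and then to the minimum. We obtain a random function $\Psi^a$ with $|\Psi^a-h^a|\le\Lambda^6\eta=\delta^2\omega$. Its excess at slope $\kappa$ has mean at most $(1+3\delta)^2M_e$, and is positive with probability at most $(1+3\delta)^2p_e$.

\emph{Step 3: adding the windows.}
We flatten each window near its two ends. Let $\mu:=\delta\omega$ and $\beta:=1/(1-2\delta)$, and define
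\[
S_a(t):=\beta\,[t-a\omega-\mu]_0^{\omega-2\mu},\qquad S:=\sum_aS_a,\qquad \Psi:=\sum_aS_a\circ\Psi^a .
\]
The functions $S_a$ and $S$ are nondecreasing and $\beta$-Lipschitz, and $|S(t)-t|\le\mu$ on $[0,\sigma]$. As $|\Psi^a-h^a|\le\delta\mu\le\mu/2$, we have
\begin{equation}\label{eq:flat}
S_a(\Psi^a(v))=S_a(h(v))=
\begin{cases}
0&\text{if }h(v)\le a\omega+\mu/2,\\
\omega&\text{if }h(v)\ge(a+1)\omega-\mu/2 .
\end{cases}
\end{equation}
For each $v$, this covers all windows but at most one. Hence $|\Psi-S\circ h|\le\beta\delta\mu$, and $|\Psi-h|\le2\mu\le\sigma/K$.

Now let $e=(u,v)$ and $\Delta:=h(v)-h(u)$. Suppose first that $\Delta\le\mu$. By \eqref{eq:flat}, the term $S_a\circ\Psi^a$ can increase along $e$ only if $h(v)>a\omega+\mu/2$ and $h(u)<(a+1)\omega-\mu/2$. At most one $a$ has this property, and it does not depend on any random choice. If there is none, then $\xi_e=0$. Otherwise $\xi_e^{\beta\kappa}(\Psi)\le\beta\,\xi_e^\kappa(\Psi^a)$. Both claims now follow from Step 2, because $\beta(1+3\delta)^2\kappa\le g^j$.

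Suppose next that $\Delta>\mu$. Then
\[
\Psi(v)-\Psi(u)\le\beta\Delta+2\beta\delta\mu\le(1+5\delta)\Delta\le(1+5\delta)(\ell_e+\sigma y_e).
\]
Since $g^j\ge1+10\delta$, we get $\xi_e\le((1+5\delta)\sigma y_e-5\delta\ell_e)_+$. This proves the bound on the mean. If the right-hand side is positive, then $\mu<\ell_e+\sigma y_e\le\sigma y_e/\delta$, and so $y_e>\delta^2/K$. In that case $By_e\ge1$, and the bound on the probability is trivial.
\end{proof}

The proof is an algorithm. It draws uniform real numbers in Lemma~\ref{lem:mix}. These can be generated bit by bit, since we only ever need the signs of rational affine functions of them.

\subsection{Two refinements}
Let $\psi$ be an $r$-local vector with $r\ge2$ and values in $[0,\sigma]$, where $1\le\sigma\le N$. {\bf Its estimate} is given by
\[
h(v):=\E\psi_v,\qquad y_e:=\Pr[\psi_v>\psi_u+\ell_e].
\]
Inequality \eqref{eq:est} holds because a violation has size at most $\sigma$.

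For $c,c'\in V$ and each $i\ge0$ with $\sigma_i:=2^{-i}\sigma\ge1$, consider the event
\[
\mathcal E_i(c,c'):=\{\sigma_i/2<\psi_{c'}-\psi_c\le\sigma_i\}.
\]
These at most $\Lambda$ events partition the event $\psi_{c'}>\psi_c$, because the values are integers. Let $p_i$ be their probabilities; we ignore indices with $p_i=0$. The {\bf piece} $(c,c',i)$ is the $(r-2)$-local vector
\[
v\mapsto\min\big((\psi_v-\psi_c)_+,\ \psi_{c'}-\psi_c\big)\qquad\text{conditioned on }\mathcal E_i(c,c').
\]
It has values in $[0,\sigma_i]$. Its mean $h_i$ satisfies
\begin{equation}\label{eq:piece}
h_i(c)=0,\qquad h_i(c')>\sigma_i/2 .
\end{equation}
A piece arises by applying the same nondecreasing $1$-Lipschitz map to all coordinates. As $\ell\ge0$, it violates an arc only when $\psi$ does.

The pieces divide the outcomes of $\psi$ among themselves, so no violation is counted twice. This is why the first refinement has no loss.

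\begin{lemma}\label{lem:refA}
The estimate of a $(2j+2)$-local vector is $j$-refinable with loss $1$.
\end{lemma}

\begin{proof}
We use induction on $j$. Given $c,c'$ and $\rho$, take the estimates $(h_i,\sigma_i,y^i)$ of the pieces $(c,c',i)$. The pieces are $2j$-local, so these estimates are $(j-1)$-refinable. Put
\[
q_i:=\lambda p_i,\qquad\text{where}\quad\lambda:=\rho/\E(\psi_{c'}-\psi_c)_+\le1 .
\]
Since $\sum_ip_ih_i(c')=\E(\psi_{c'}-\psi_c)_+$, conditions (R1) and (R2) follow from \eqref{eq:piece}. The events $\mathcal E_i(c,c')$ are disjoint, so $\sum_ip_i\le1$ and $\sum_ip_iy^i\le y$. Together with $\sigma_i\le\sigma$, this gives (R3).
\end{proof}

The second refinement always returns to the pieces of the original vector. It has a loss, but involves only polynomially many estimates.

\begin{lemma}\label{lem:refB}
The estimate $(h,\sigma,y)$ of a $4$-local vector $\psi$ is $j$-refinable with loss $2\Lambda$ for every $j$. All refinements can be taken from one family of at most $N^2\Lambda+1$ estimates.
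\end{lemma}

\begin{proof}
The family contains the estimate $(h_i,\sigma_i,y/p_i)$ for each piece $(c,c',i)$ of $\psi$. It also contains $(h,\sigma,y)$, which we associate with the sure event.

Let $(\bar h,\bar\sigma,y/p)$ be a member, with event $\mathcal E$ of probability $p$, and let $c,c',\rho$ be given. Put $a_i:=\Pr[\mathcal E_i(c,c')\mid\mathcal E]$, which involves at most four coordinates. Then $\sum_ia_i\le1$ and $a_i\le p_i/p$. From $c$ to $c'$, the vector of our member increases by at most $\min((\psi_{c'}-\psi_c)_+,\bar\sigma)$. Hence
\[
\rho\le\bar h(c')-\bar h(c)\le R:=\sum_ia_i\min(\sigma_i,\bar\sigma).
\]
Use the members that belong to the pieces $(c,c',i)$ with $a_i>0$, with the weights
\[
q_i:=\frac\rho R\cdot\frac{a_i\min(\sigma_i,\bar\sigma)}{h_i(c')} .
\]
Conditions (R1) and (R2) follow from \eqref{eq:piece}. So do the bounds $q_i\le2a_i$ and $q_i\sigma_i\le2a_i\bar\sigma$. Therefore $\sum_iq_i\le2$, $\sum_iq_i/p_i\le2\Lambda/p$ and $\sum_iq_i\sigma_i/p_i\le2\Lambda\bar\sigma/p$. This is (R3), and the claim follows by induction on $j$.
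\end{proof}

We collect what the next section needs.

\begin{theorem}\label{thm:round}
There are parameters
\begin{enumerate}
\item[(a)] $r=O(\log N/\log\log N)$ and $\alpha=(\log N)^{O(1)}$, or alternatively
\item[(b)] $r=4$ and $\alpha=2^{O(\sqrt{\log N\log\log N})}$,
\end{enumerate}
with the following property. Let $\psi$ be an $r$-local vector with values in $[0,\sigma]$, $1\le\sigma\le N$, that fits $(\ell,z)$. Assume that every nonzero $z_e$ is at least $1/N$. Then one can find a set $F$ of at most $\alpha|z|$ arcs, all with $z_e>0$, such that every path $P$ from $u$ to $v$ that avoids $F$ satisfies
\[
\alpha\,\ell(P)\ge\E\psi_v-\E\psi_u-\sigma/2 .
\]
The expected running time is $N^{O(r)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Let $j:=\lceil2\log N/\log(K/2)\rceil$, so that $\sigma(2/K)^j\le1/N$. For (a), take $K:=\Lambda^9$ and $r:=2j+2$, and use Lemma~\ref{lem:refA}. Then $j\le\Lambda$ and $g^j\le e^{10}$. For (b), take $K:=\max(\Lambda^9,2^{\lceil\sqrt{\Lambda\log\Lambda}\rceil})$ and use Lemma~\ref{lem:refB}. Then both $K$ and $g^j\le(3\Lambda)^j$ are $2^{O(\sqrt{\log N\log\log N})}$. In both cases let $\alpha:=2g^j(jB+1)$.

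Apply Proposition~\ref{prop:round} to the estimate of $\psi$, which has $y\le z$. Let $F$ be the set of arcs with positive excess. An arc with $z_e=0$ has mean excess $0$, so it is almost surely not in $F$. Any other arc is in $F$ with probability at most $\alpha z_e/2$. We repeat the construction until $|F|\le\alpha|z|$, which takes at most two trials in expectation. A path that avoids $F$ satisfies
\[
g^j\ell(P)\ge\Psi(v)-\Psi(u)\ge\E\psi_v-\E\psi_u-2\sigma/K .
\]

In case (a), the recursion has $O((KN^2\Lambda)^j)=N^{O(r)}$ calls. In case (b), we construct one function for each member of the family and each depth, and reuse it. This is allowed because Lemmas~\ref{lem:mix} and~\ref{lem:min} do not require their input functions to be independent of each other.
\end{proof}

\section{Hitting all negative cycles}
From now on, $r\ge4$ and $\alpha$ are the parameters of either case of Theorem~\ref{thm:round}, where $N$ is a sufficiently large polynomial in $\nu$. The value $z_e=0$ marks an arc that must not be deleted.

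\subsection{Small weights}
Theorem~\ref{thm:round} needs nonnegative lengths and loses a factor in the length of a path. We make the lengths nonnegative by unrolling the digraph in layers, and we remove the loss by iterating.

\begin{lemma}\label{lem:small}
Let $q,H\le\nu^{O(1)}$ be positive integers. Consider a digraph on at most $\nu$ vertices with integer weights $w\ge-q$. Let $\varphi$ be an $r$-local vector with values in $[0,H]$ that fits $(w,z)$, where every nonzero $z_e$ is at least $1/\nu$. Then one can find a set of $O(\alpha^2\log\nu)|z|$ arcs, all with $z_e>0$, that meets every negative cycle. This takes $O(\alpha\log\nu)$ applications of Theorem~\ref{thm:round}.
\end{lemma}

\begin{proof}
Let $b:=2\nu H$, and take vertices $(v,i)$ for $0\le i\le b$. For $1\le i\le b$, each arc $e=(u,v)$ gets a copy from $(u,i-1)$ to $(v,i)$, with length $w_e+q\ge0$ and value $z_e$. We also add waiting arcs from $(v,i-1)$ to $(v,i)$, with length $q$ and value $0$. The vector $(v,i)\mapsto\varphi_v+iq$ fits these data. The total value is $b|z|$.

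We delete arcs in rounds. In the current digraph, let $D(v,i)$ be the distance from layer $0$ to $(v,i)$. Put $m:=\min_vD(v,b)$ and $\sigma:=bq-H-m$. If the integer $\sigma$ is positive, define
\[
\psi_{(v,i)}:=[\varphi_v+iq-H-D(v,i)]_0^\sigma .
\]
Give each arc its reduced length, that is, its length plus $D$ at its tail minus $D$ at its head. Reduced lengths are nonnegative, and $\psi$ fits them with the same values $z$. Apply Theorem~\ref{thm:round} and delete the resulting set of at most $\alpha b|z|$ arcs.

The vector $\psi$ vanishes on layer $0$. Moreover $\psi_{(v,b)}\ge\sigma-s$, where $s:=D(v,b)-m\ge0$. So every remaining path from layer $0$ to $(v,b)$ has reduced length at least $(\sigma/2-s)/\alpha$. Its length is then at least
\[
m+s+\frac{\sigma/2-s}{\alpha}\ge m+\frac{\sigma}{2\alpha}.
\]
Thus each round multiplies $\sigma$ by at most $1-1/(2\alpha)$. After $O(\alpha\log\nu)$ rounds, we have $D(v,b)\ge bq-H$ for all $v$.

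Waiting arcs are never deleted, so the integers $D(v,i)-D(v,i-1)$ are at most $q$. For each $v$, at most $H$ of them can now be smaller than $q$. Hence at least $b/2$ indices $i$ satisfy $D(v,i)=D(v,i-1)+q$ for all $v$. Among these, choose one with the fewest deleted arcs entering layer $i$. Return the originals of these arcs; their number is $O(\alpha^2\log\nu)|z|$. Every other arc $e=(u,v)$ satisfies
\[
D(v,i-1)+q=D(v,i)\le D(u,i-1)+w_e+q .
\]
Summing along a cycle of such arcs shows that it is not negative.
\end{proof}

\subsection{Arbitrary weights}
Large weights can be handled one binary scale at a time. Paying for Lemma~\ref{lem:small} at each scale would multiply the ratio by the length of the numbers. We avoid this by charging each vertex at only $O(\log^2\nu)$ scales.

Fix a unit instance of order $\nu$. Let $z$ be a vector with $z_e\ge1/\nu$ on the soft arcs and $z_e=0$ on the fixed arcs. We maintain a working digraph, from which arcs are only ever removed. A {\bf component} is a strongly connected component of this digraph. It is {\bf narrow} if it contains a path $P$ with $z(P)\le1/15$ from each of its vertices to each other one. The next lemma is standard region growing.

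\begin{lemma}\label{lem:narrow}
All components can be made narrow by deleting soft arcs, in polynomial time. If this is done any number of times while the working digraph shrinks, then $O(\log^2\nu)|z|$ arcs are deleted for this purpose in total.
\end{lemma}

\begin{proof}
Suppose that a component $Q$ contains a vertex at $z$-distance more than $1/15$ from $u\in Q$. Let $f$ be the $z$-distance from $u$ in $Q$. Let $n(\tau)$ be the number of arcs $(v,v')$ in $Q$ with $f(v)\le\tau<f(v')$. These arcs are soft, and an arc $e$ is counted for a set of levels $\tau$ of measure at most $z_e$.

One of the sets $\{f<1/30\}$ and $\{f>1/30\}$ contains at most half of $Q$. Assume that it is the first. The function $W(\tau):=|z|/\nu+\int_0^\tau n$ grows by a factor of at most $\nu+1$. So some $\tau\in[0,1/30)$ has $n(\tau)\le30\ln(\nu+1)W(\tau)$. Here $W(\tau)$ is at most $|z|/\nu$ plus the total value of the arcs with tail in $\{f\le\tau\}$. We can find a level that meets the resulting bound by inspecting the sets $\{f\le\tau\}$. Delete its $n(\tau)$ arcs, which splits $Q$. In the second case we integrate downwards from $1/15$ and charge the arcs with head in $\{f>\tau\}$.

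There are fewer than $\nu$ splits altogether. An arc is charged only when the component of one of its ends shrinks to at most half its size, and thus at most $2\log\nu$ times.
\end{proof}

Let $q:=18\nu$. Algorithm 1 distinguishes between \emph{deleting} an arc, which puts it into the solution, and \emph{discarding} it, which only removes it from the working digraph.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1: rounding a vector $z$.}\\
Delete all arcs with $z_e>1/15$, and set $L:=\max_e|w_e|$. While $L\ge1/\nu$, perform the following {\bf phase}. At its start, every cycle of the working digraph has mean weight at least $-L$.
\begin{enumerate}
\item Compute $\pi$ such that $w^\pi_e:=w_e+\pi_u-\pi_v\ge-L$ for all arcs $e=(u,v)$. Discard the arcs with $w_e^\pi>\nu L$.
\item Make all components narrow by Lemma~\ref{lem:narrow}. Discard the arcs between components.
\item Put $\hat w_e:=\lceil qw_e^\pi/L\rceil\ge-q$. Find an $(r+1)$-local vector $\varphi$ with values in $[0,q\nu]$ that fits $(\hat w,z)$. If there is none, stop and report failure.
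\item In each component, delete arcs by Lemma~\ref{lem:active} below, so that no cycle is negative for the weights $\hat w+8\nu$. Halve $L$.
\end{enumerate}
Return the set of deleted arcs.}}
\medskip

After Step 4, every cycle has mean $w$-weight at least $-(8\nu+1)L/q\ge-L/2$, where $L$ is the value before halving. So the invariant is maintained. A discarded arc lies on no simple negative cycle of the working digraph. A simple negative cycle has mean weight at most $-1/\nu$, so none is left at the end. Unless it fails, the algorithm therefore returns a solution.

It remains to specify Step 4. In a given phase, write $u\sim v$ if there is an integer $a$ with
\[
\Pr\big[|\varphi_v-\varphi_u-a|\le2\nu\big]\ge13/15 .
\]
A vertex $v$ of a component $Q$ is {\bf rigid} if $u\sim v$ for more than half of the vertices $u\in Q$. Otherwise it is {\bf active}.

\begin{lemma}\label{lem:active}
In a component $Q$, Step 4 can be carried out by deleting $O(\alpha^2\log^2\nu)\sum_ez_e$ soft arcs, where the sum runs over the arcs of $Q$ with an active tail.
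\end{lemma}

\begin{proof}
Choose $c\in Q$, rigid if possible, and put $Z_v:=\varphi_v-\varphi_c$. For a rigid vertex $u$ there is a vertex $u'$ with $u\sim u'\sim c$. Hence there is an integer $a_u$ with
\begin{equation}\label{eq:rigid}
\Pr\big[|Z_u-a_u|\le4\nu\big]\ge11/15 .
\end{equation}
Let $b_v^-$ and $b_v^+$ be the least integers $t$ with $\Pr[Z_v\le t]\ge1/3$ and $\Pr[Z_v\le t]\ge2/3$, respectively. Take an odd $m=O(\log\nu)$ with $4e^{-m/18}\le1/\nu$. With independent copies $Z^1,\dots,Z^m$ of $Z$, define
\[
\varphi'_v:=\big[\operatorname{median}(Z^1_v,\dots,Z^m_v)\big]_{b_v^-}^{b_v^+}.
\]
This is an $r$-local vector with values in $[-q\nu,q\nu]$. Its distribution functions can be computed in $\nu^{O(r)}$ steps, by dynamic programming over the number of copies that lie below each of $r$ thresholds.

We claim that $\varphi'$ fits $(\hat w+8\nu,z')$, where $z'_e:=(m+1)z_e$ if the tail of $e$ is active, and $z'_e:=0$ otherwise. Let $e=(u,v)$.

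If $u$ is rigid, then \eqref{eq:rigid} gives $b_u^-\ge a_u-4\nu$. Together with $z_e\le1/15$, it also gives $b_v^+\le a_u+4\nu+\hat w_e$. Thus $\varphi'_v\le\varphi'_u+\hat w_e+8\nu$ always holds.

If $e$ is fixed, then $Z_v\le Z_u+\hat w_e$ always holds. The medians and the two quantiles inherit this inequality, and so does $\varphi'$.

In the remaining case, one of the copies violates $e$ with probability at most $mz_e$. By Hoeffding's inequality, the clipping changes the median at $u$ or at $v$ with probability at most $4e^{-m/18}\le z_e$. This proves the claim.

Now apply Lemma~\ref{lem:small} to $\varphi'+q\nu$, with $H=2q\nu$.
\end{proof}

\begin{lemma}\label{lem:few}
Each vertex is active in $O(\log^2\nu)$ phases.
\end{lemma}

\begin{proof}
Let $T:=\lceil\log(2\nu^2q)\rceil$. Consider a phase with parameter $L$, and suppose that $u$ and $v$ still lie in one component after Step 2 of the phase $T$ steps later. That component is narrow. So it contains simple paths $P$ from $u$ to $v$ and $P'$ from $v$ to $u$ with $z(P),z(P')\le1/15$. By Step 1 of the later phase,
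\[
w(P)+w(P')\le2\nu\cdot\nu L2^{-T}\le L/q .
\]
Both paths are present in the earlier phase, where their rounded weights satisfy $\hat w(P)+\hat w(P')\le1+2(\nu-1)\le2\nu$. By \eqref{eq:path}, we have $-\hat w(P')\le\varphi_v-\varphi_u\le\hat w(P)$ with probability at least $13/15$. Hence $u\sim v$ in the earlier phase.

Consequently, if $v$ is active in some phase, then its component has at most half the size $T$ phases later. So $v$ is active in at most $T(\log\nu+1)$ phases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sparse}, it suffices to treat a unit instance of order $\nu=k^{O(1)}$. Let $F^*$ be an optimal solution. We may assume that it is nonempty and, by trying all values, that we know $t:=|F^*|$.

Algorithm 1 initially deletes at most $15|z|$ arcs. By Lemmas~\ref{lem:narrow}, \ref{lem:active} and~\ref{lem:few}, it either fails or returns a solution of size $O(\alpha^2\log^4\nu)|z|$. The number of its phases is polynomial in the input length. So we only have to find a vector $z$ with $|z|\le3t$ on which it does not fail.

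In the space of the soft arcs, consider the cube
\[
\mathcal Q:=\{z:\ 1/\nu\le z_e-\mathbf 1_{F^*}(e)\le2/\nu\text{ for all soft arcs }e\}.
\]
Its points satisfy $1/\nu\le z_e\le2$ and $|z|\le t+2\le3t$. In any phase of any run, the working digraph without $F^*$ has no negative cycle for $\hat w$. The least weight of a path that ends in a given vertex is then an integer in $[-q\nu,0]$. After adding $q\nu$, these numbers form a deterministic vector that fits $(\hat w,z')$ for every $z'\in\mathcal Q$.

Hence, if the linear system in Step 3 is infeasible for $z$, a Farkas certificate yields a linear inequality that holds on $\mathcal Q$ and is violated by $z$.

We run the ellipsoid method \cite{GLS}, starting from a ball around $[0,2]^{\text{soft arcs}}$. If the center $z$ violates $1/\nu\le z_e\le2$ or $|z|\le3t$, we cut with that inequality. Otherwise we run Algorithm 1, and cut with the Farkas inequality if it fails. No cut removes a point of $\mathcal Q$, which has side length $1/\nu$. By the volume bound of the ellipsoid method, Algorithm 1 succeeds within polynomially many iterations.

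The ratio is $O(\alpha^2\log^4\nu)$, and the expected running time is $\nu^{O(r)}I^{O(1)}$. The two cases of Theorem~\ref{thm:round} give (a) and (b).
\end{proof}

\section{Applications}
\subsection{Outlier detection and least-squares thresholds}
Let the points and the sites be rational. For a margin $\epsilon\ne0$, we assume that the offsets $\epsilon\|s_j-s_i\|$ are given as rational numbers, too. Section~2.1 then yields the following.

\begin{corollary}\label{cor:pd}
Let a clustering with $k$ clusters, its sites and a margin be given. One can compute a power diagram whose number of margin error points is within either ratio of Theorem~\ref{thm:main} of the minimum, with the corresponding running time and success probability. The same holds for multiclass margin errors, and for weighted points.
\end{corollary}

For $\epsilon=0$, this approximates the least number of points whose removal leaves a balanced least-squares assignment, and it exhibits the points to be removed.

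The geometric problem is no easier than the abstract one with single constraints of unit cost. Take the unit vectors of $\R^k$ as sites, and $\epsilon=0$. Represent a constraint $\gamma_j-\gamma_i\ge a$ by a point of $C_i$ with entry $0$ at $i$, entry $a$ at $j$, and entries $-k\max|a|$ elsewhere. The additional constraints lie on no simple negative cycle, so the optimum is unchanged. Adding multiples of the all-ones vector makes the points distinct. In particular, the hardness results for feedback arc sets carry over, and a constant ratio cannot be expected.

This construction also shows how our guarantee compares with the threshold of \cite{Bor}. That threshold counts the least $t$ for which the program
\[
\max\ \epsilon-f_t\sum_{x\in X}\xi_x,\qquad f_t:=\frac{t+1/2}{t(t+1)},
\]
returns a nonnegative margin. Here $\xi_x\ge0$ bounds the Euclidean distance by which $x$ violates the margin. Use the $k$ cyclic constraints $\gamma_{i+1}-\gamma_i\ge1$. The choice $\gamma=0$, $\xi=0$, $\epsilon=-1/\sqrt2$ is feasible and has value $-1/\sqrt2$. Summing around the cycle shows that $\sum_x\xi_x\ge k(\epsilon+1/\sqrt2)$. For $1\le t<k$ we have $kf_t>1$, so every solution with $\epsilon\ge0$ has value less than $-1/\sqrt2$. The threshold thus counts all $k$ points, while the removal of a single point suffices.

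The restriction to fixed sites is essential. With free sites, two clusters already pose the problem of minimizing the errors of a separating hyperplane, which is NP-hard to approximate within any constant \cite{ABSS}. No ratio that depends only on $k$ is then possible in polynomial time, unless $\mathrm P=\mathrm{NP}$.

\subsection{Cuts and project scheduling}
\begin{corollary}\label{cor:other}
The guarantees of Theorem~\ref{thm:main} hold for the following problems, with $k$ the number of vertices or jobs and with arbitrary rational data:
\begin{enumerate}
\item finding a cheapest set of arcs, or of vertices, that meets all negative cycles of a digraph;
\item length-bounded $s$--$t$ edge and vertex cuts in directed and undirected graphs with nonnegative lengths;
\item the deadline version of the discrete time-cost tradeoff problem.
\end{enumerate}
\end{corollary}

\begin{proof}
The arc version of the first problem has one group per arc. For the vertex version, split each vertex into an arc of weight $0$, and give all other arcs infinite cost.

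To destroy all $s$--$t$ paths of length less than $L$, add an arc from $t$ to $s$ of weight $-L$ and infinite cost. The simple negative cycles then correspond to these paths. An undirected edge is replaced by two opposite arcs, which loses at most a factor $2$.

In the third problem, each job can be executed with durations $d_1<\dots<d_m$ at costs $c_1>\dots>c_m\ge0$. Introduce variables for the start and the end of each job and of the project. The precedences, the deadline and the minimum durations $d_1$ are difference constraints of infinite cost. For each job and each $i<m$, add the constraint that the job lasts at least $d_{i+1}$, with cost $c_i-c_{i+1}$. The cost of a schedule is the cost of the violated constraints plus the nonnegative constant $\sum c_m$, where the sum runs over the jobs.
\end{proof}

It remains open whether a polylogarithmic ratio is possible in polynomial time. By Proposition~\ref{prop:round}, it would suffice to find, in polynomial time, a family of estimates as in Lemma~\ref{lem:refB} with loss $1+O(1/\log N)$.

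\begin{thebibliography}{99}
\small
\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.} 54, 1997.
\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann, B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.
\bibitem{Baier} G.~Baier, T.~Erlebach, A.~Hall, E.~K\"ohler, P.~Kolman, O.~Pangr\'ac, H.~Schilling, M.~Skutella. Length-bounded cuts and flows. \emph{ACM Trans. Algorithms} 7, 2010.
\bibitem{BGMM} K.~B\'erczi, A.~G\"oke, L.~M.~Mendoza-Cadena, M.~Mnich. Resolving infeasibility of linear systems: a parameterized approach. arXiv:2209.02017.
\bibitem{BNW} A.~Bernstein, D.~Nanongkai, C.~Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. \emph{FOCS} 2022.
\bibitem{Bor} S.~Borgwardt. On soft power diagrams. arXiv:1307.3949.
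\bibitem{CFLP} R.~Carr, L.~Fleischer, V.~Leung, C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA} 2000.
\bibitem{CK} E.~Chlamt\'a\v{c}, P.~Kolman. How to cut a ball without separating: improved approximations for length bounded cut. \emph{APPROX} 2020.
\bibitem{DHV} S.~Daboul, S.~Held, J.~Vygen. Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446.
\bibitem{ENSS} G.~Even, J.~Naor, B.~Schieber, M.~Sudan. Approximating minimum feedback sets and multicuts in directed graphs. \emph{Algorithmica} 20, 1998.
\bibitem{GVY} N.~Garg, V.~Vazirani, M.~Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. \emph{SIAM J. Comput.} 25, 1996.
\bibitem{Gol} A.~Goldberg. Scaling algorithms for the shortest paths problem. \emph{SIAM J. Comput.} 24, 1995.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
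\bibitem{GHMRC} V.~Guruswami, J.~H{\aa}stad, R.~Manokaran, P.~Raghavendra, M.~Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Lee} E.~Lee. Improved hardness for cut, interdiction, and firefighter problems. arXiv:1607.05133.
\bibitem{MPX} G.~Miller, R.~Peng, S.~C.~Xu. Parallel graph decompositions using random shifts. \emph{SPAA} 2013.
\bibitem{OAI} OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, September 2026.
\bibitem{SA} H.~Sherali, W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3, 1990.
\bibitem{Sku} M.~Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. \emph{Math. Oper. Res.} 23, 1998.
\bibitem{Stone} M.~H.~Stone. The generalized Weierstrass approximation theorem. \emph{Math. Mag.} 21, 1948.
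\bibitem{Sve} O.~Svensson. Hardness of vertex deletion and project scheduling. arXiv:1206.3408.
\bibitem{VC} V.~Vapnik, A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\end{thebibliography}
\end{document}
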